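\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Samp}{Samp}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Littlewood-Offord Problem and Abelian Sums with a Logarithmic Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct an explicit pseudorandom generator that preserves, up to total variation distance $\eta$, the distribution of every sum $g_1(x_1)+\cdots+g_n(x_n)$, where the $x_i$ are $\ell$-bit strings and the $g_i$ take values in an abelian group of order at most $M$.
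The seed length is $O(\ell+\log(nM)+\log^2(1/\eta))$, which is optimal up to a constant factor when $2\leq M\leq 2^n$ and $2^{-\sqrt{\log(nM)}}\leq\eta<1/2$.
In particular, $O(\log n)$ random bits fool sums with a polynomial modulus, and permutation branching programs of polynomial width whose transitions commute, with error $2^{-\sqrt{\log n}}$.
The same construction gives an explicit multiset of polynomially many sign vectors that satisfies the Littlewood-Offord bound $O(1/\sqrt{n})$ in Euclidean space of every dimension, answering a question of Rao.
For balls of any fixed radius less than $1$, it attains the Erd\H{o}s-Kleitman bound up to a factor of $1+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

Fix vectors $v_1,\ldots,v_n\in\R^d$, each of Euclidean length at least $1$, and consider the sum
\begin{equation}\label{eq:sum}
\eps_1v_1+\cdots+\eps_nv_n
\end{equation}
with independent uniform signs $\eps_i$.
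The study of how concentrated this sum can be goes back to Littlewood and Offord~\cite{LO43}.
It falls in a given open unit ball with probability at most $\binom{n}{\lfloor n/2\rfloor}2^{-n}=\Theta(1/\sqrt n)$, as shown by Erd\H{o}s~\cite{E45} for $d=1$ and by Kleitman~\cite{K70} in general.
If the $v_i$ are distinct positive reals, then each value is taken with probability $O(n^{-3/2})$~\cite{SS65}, and $v_i=i$ is the worst case~\cite{S80}.

How many random bits are needed to produce signs that behave in this way?
Kabanets, Kane and Lu~\cite{KKL17} obtained the scalar bound, up to a polylogarithmic factor, from about $n^c$ bits for any constant $c>0$.
Rao~\cite{R19} extended the Littlewood-Offord inequality to Markov chains, used an expander walk to get the scalar bound $O(1/\sqrt n)$ from $O(\sqrt n)$ bits, and asked for smaller sample spaces.
Since a single sign vector is already an atom, $\Omega(\log n)$ bits are necessary.

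We show that $O(\log n)$ bits are sufficient.
In fact they suffice for a much stronger conclusion: whenever the $v_i$ lie in an abelian group of polynomial size, they reproduce the entire distribution of Eq.~\eqref{eq:sum}.
We work in the following generality.
All logarithms written $\log$ are in base $2$.

\begin{setting}\label{setting}
Let $\Sigma=\{0,1\}^\ell$, let $G$ be an abelian group, and let $g_1,\ldots,g_n:\Sigma\to G$ be arbitrary functions.
For $x\in\Sigma^n$ put $S(x)=g_1(x_1)+\cdots+g_n(x_n)$, and let $U$ be uniform on $\Sigma^n$.
\end{setting}

An \emph{explicit generator} with seed length $s$ is a random string $X\in\Sigma^n$ that is computed in polynomial time from $s$ uniform bits.
It may not depend on $G$ or on the $g_i$.
We write $\tv$ for total variation distance.

\begin{theorem}\label{thm:main}
For all positive integers $n,\ell,M$ and all $0<\eta<1/2$, there is an explicit generator $X\in\Sigma^n$ with seed length
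\[
O\left(\ell+\log(nM)+\log^2(1/\eta)\right)
\]
such that $\tv(S(X),S(U))\leq\eta$ in Setting~\ref{setting} whenever $|G|\leq M$.
\end{theorem}

For $2\leq M\leq 2^n$ and $\eta\geq2^{-\sqrt{\log(nM)}}$, no generator, explicit or not, does better by more than a constant factor (Remark~\ref{rem:lower}).
With $O(\log n)$ bits and error $2^{-\sqrt{\log n}}$, the theorem fools every function of a linear form modulo $n^{O(1)}$, and every function of a constant number of linear forms with polynomially bounded integer weights.
It also fools every read-once permutation branching program of polynomial width whose transitions commute.
Indeed, on the orbit of the start state these transitions generate a transitive abelian group, whose order is at most the width.

The case $G=\Z_2$ is solved by the small-bias spaces of Naor and Naor~\cite{NN93}.
Larger moduli were studied by Lovett, Reingold, Trevisan and Vadhan~\cite{LRTV09} and by Meka and Zuckerman~\cite{MZ09} as a step towards derandomizing logarithmic space.
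For constant error,~\cite{LRTV09} achieves seed length $O(\log n+\log^2M)$.
Gopalan, Meka, Reingold and Zuckerman~\cite{GMRZ13} proved the special case of Theorem~\ref{thm:main} in which every $g_i$ takes values in $\{0,1\}\subset\Z_{n+1}$.
For general sums, the best previous bound that we know of is due to Gopalan, Kane and Meka~\cite{GKM18}.
Their generator has seed length $O(K\log^2K)$, where $K=\ell+\log(nM/\eta)$.
For groups of polynomial size this gives a sample space of size $n^{O((\log\log n)^2)}$ even for constant $\eta$, while ours has polynomial size.
Their bound remains the better one for much smaller errors, such as $\eta=1/n$.

An error of $2^{-\sqrt{\log n}}$ is far larger than the probabilities in the Littlewood-Offord problem.
However, on point probabilities the error of our generator scales with the concentration of the sum, and this holds in groups of any size.
For $I\subseteq[n]$, let $\rho_I=\max_{a\in G}\Pr[\sum_{i\in I}g_i(U_i)=a]$.

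\begin{theorem}\label{thm:point}
There is a universal constant $L_0$ such that for every integer $L\geq\max\{L_0,\ell,2\log n\}$ there is an explicit generator $X\in\Sigma^n$ with seed length $O(L)$ and the following property.
In Setting~\ref{setting}, with $G$ finite or infinite, every $a\in G$ satisfies
\[
\bigl|\Pr[S(X)=a]-\Pr[S(U)=a]\bigr|\leq 12\cdot2^{-\sqrt L}\,\E[\rho_I]+2^{-L},
\]
where $I$ contains each element of $[n]$ independently with probability $L^{-6}$.
\end{theorem}

In the classical inequalities, passing to the subset $I$ costs only a power of $L$, which the factor $2^{-\sqrt L}$ absorbs.
We therefore recover these inequalities with asymptotically sharp constants.

\begin{theorem}\label{thm:lo}
For every $n\geq2$ there is a multiset $D$ of $n^{O(1)}$ vectors in $\{-1,1\}^n$, computable in time $n^{O(1)}$, such that the following holds for $\eps$ uniform in $D$.
For all $d$, all $v_1,\ldots,v_n\in\R^d$ of Euclidean length at least $1$, and all $x_0\in\R^d$,
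\[
\Pr\bigl[\|\eps_1v_1+\cdots+\eps_nv_n-x_0\|_{\ell_2}\leq r\bigr]\leq
\begin{cases}
Cr/\sqrt n & \text{if } r\geq1,\\
(1+o(1))\binom{n}{\lfloor n/2\rfloor}2^{-n} & \text{if } 0\leq r<1 \text{ is fixed},
\end{cases}
\]
where $C$ is a universal constant and the $o(1)$ term depends only on $n$ and $r$.
Moreover, if $v_1,\ldots,v_n$ are distinct positive reals, then $\eps_1v_1+\cdots+\eps_nv_n$ takes each value with probability at most $(1+o(1))\rho_n^*$, where $\rho^*_n=\Theta(n^{-3/2})$ is the largest point probability for independent signs and $v_i=i$.
\end{theorem}

The size of $D$ should be compared with $2^{O(\sqrt n)}$ in~\cite{R19}, and with $n^{O((\log\log n)^2)}$, which follows from~\cite{GKM18} by Fourier inversion.

The route to total variation in~\cite{GKM18} is to approximate every Fourier coefficient of $S(U)$ to within $\eta/\sqrt{|G|}$.
We do not know how to do this with a logarithmic seed, and the point of our proof is that it is unnecessary.
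As in Hal\'asz's method~\cite{H77}, we sort the characters of $G$ by the total variance of their values on the summands.
When this variance exceeds a polylogarithmic threshold, the coefficient only has to be made small, and an expander walk in the style of~\cite{R19} achieves this.
The remaining characters are treated together.
We construct a noise on $G$ which can be removed again at small cost, and whose density is the square of a combination of low-variance characters.
Approximating this square root in $L_2$ bounds the total variation distance without any factor of $\sqrt{|G|}$.
This reduces the number of summands to a polylogarithm, where the generator of Nisan and Zuckerman~\cite{NZ96} applies.

\subsection{Future Work}

The main remaining question is whether $\log^2(1/\eta)$ in Theorem~\ref{thm:main} can be replaced by $\log(1/\eta)$.
One could also ask for an extension from groups to commutative monoids, which would cover all commutative read-once branching programs.
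Finally, we do not know whether $\E[\rho_I]$ can be replaced by $\rho_{[n]}$ in Theorem~\ref{thm:point}.

\section{Preliminaries}

Throughout, $L$ is an integer larger than a sufficiently large universal constant $L_0$, and $C$ denotes a universal constant that may change from line to line.
We say that $X$ \emph{has error $\eta$} if $\tv(S(X),S(U))\leq\eta$ for every sum $S$ as in Setting~\ref{setting} with $|G|\leq2^L$.
Bitwise addition is written $\oplus$.
A function on $\Sigma^n$ has \emph{degree at most $k$} if it is a sum of functions that each depend on at most $k$ coordinates.

Let $\T$ be the complex unit circle.
For $u:\Sigma\to\T$ and independent uniform $y,y'\in\Sigma$, let
\[
\Var(u)=1-|\E[u(y)]|^2=\tfrac12\E\bigl[|u(y)-u(y')|^2\bigr].
\]
The \emph{total variance} of $u_1,\ldots,u_n:\Sigma\to\T$ is $V=\sum_i\Var(u_i)$.
Note that
\begin{equation}\label{eq:truedecay}
\Bigl|\E\prod_{i=1}^nu_i(U_i)\Bigr|\leq e^{-V/2}.
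\end{equation}

We use three standard explicit constructions.
A $k$-wise independent string in $\Sigma^n$, always understood to have uniform coordinates, can be sampled with $O(k(\ell+\log n))$ bits.
A $\beta$-biased string of $n$ bits, in which every nonconstant $\pm1$-valued parity has mean at most $\beta$ in absolute value, can be sampled with $O(\log(n/\beta))$ bits~\cite{NN93}.
For every constant $\lambda>0$ and every even $s$, there is a constant-degree graph on $\{0,1\}^s$ whose normalized adjacency matrix $A$ satisfies $\|A-J\|\leq\lambda$, where $J$ is the averaging operator and the norm is the operator norm on $L_2$ of the uniform measure (take a power of the graph in~\cite{GG81}).

We also need a sampler.
The following is the usual reformulation~\cite{Z97} of the extractor of Guruswami, Umans and Vadhan~\cite{GUV09}, for sources of length $2\ell+k$ and min-entropy $2\ell$.

\begin{theorem}\label{thm:samp}
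For all $\ell,k\geq1$ and $0<\delta<1/2$ there is a polynomial-time map $\Samp:\{0,1\}^{2\ell+k}\times\{0,1\}^{\ell'}\to\{0,1\}^\ell$ with $\ell'=O(\log((\ell+k)/\delta))$ such that for every $f:\{0,1\}^\ell\to[0,1]$, all but a $2^{1-k}$ fraction of the strings $w$ satisfy $|\E_y[f(\Samp(w,y))]-\E[f]|\leq\delta$.
\end{theorem}

The last tool is the generator of Nisan and Zuckerman~\cite{NZ96}; see also~\cite[Section 8.4]{G08}.

\begin{theorem}\label{thm:nz}
For every constant $c$ and every $s$, there is an explicit generator with seed length $O(s)$ that outputs $s^c$ bits and fools, with error $2^{-\sqrt s}$, every branching program of width $2^s$ that reads these bits once and in order.
\end{theorem}

\section{Characters of large variance}

In this section we construct a generator that imitates Eq.~\eqref{eq:truedecay} when $V$ is large.
Subsampling at all scales and then spreading the variance by a small-bias hash function is taken from~\cite{GKM18}.
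We combine the pieces by an expander walk, as in~\cite{R19}, which keeps the seed length linear in $L$.
We first obtain decay by a constant factor.

\begin{claim}\label{claim:const}
Let $\ell,\log n\leq L$.
There is an explicit generator $Z^0\in\Sigma^n$ with seed length $O(L)$ such that $|\E\prod_iu_i(Z^0_i)|\leq1-1/640$ for all $u_1,\ldots,u_n:\Sigma\to\T$ of total variance at least $1$.
\end{claim}

\begin{proof}
Let the triples $(y_i,y_i',e_i)\in\Sigma\times\Sigma\times\{0,1\}^{L+5}$ be $4$-wise independent, and let $b_1,\ldots,b_{L+5}$ be further independent uniform bits.
Say that $i$ has level $j$ if the first $1$ in $e_i$ is in position $j$, which happens with probability $2^{-j}$.
Put $Z^0_i=y'_i$ if $i$ has some level $j$ with $b_j=1$, and $Z^0_i=y_i$ otherwise.

Write $u_i(y_i')=e^{\ii\theta_i}u_i(y_i)$, where $\theta_i\in[-\pi,\pi]$ is chosen to be an antisymmetric function of $(y_i,y'_i)$.
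Then $\E[\theta_i]=0$ and $2\leq\sum_i\E[\theta_i^2]\leq\pi^22^L$.
Hence there is a $j\in[L+5]$ for which $\sigma^2=2^{-j}\sum_i\E[\theta_i^2]$ lies in $[1/4,1/2]$.
Let $W$ be the sum of the $\theta_i$ over all $i$ of level $j$.
By $4$-wise independence, $\E[W^2]=\sigma^2$ and $\E[W^4]\leq3\sigma^4+\pi^2\sigma^2$, so
\[
\E[\cos W]\leq1-\frac{\sigma^2}{2}+\frac{3\sigma^4+\pi^2\sigma^2}{24}\leq1-\frac{\sigma^2}{40}\leq1-\frac1{160}.
\]
Changing $b_j$ from $0$ to $1$ multiplies $\prod_iu_i(Z^0_i)$ by $e^{\ii W}$.
The average over $b_j$ alone thus has modulus $|\cos(W/2)|\leq(3+\cos W)/4$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\ell,\log n\leq L$.
There is an explicit generator $Z\in\Sigma^n$ with seed length $O(L)$ such that for all $u_1,\ldots,u_n:\Sigma\to\T$ of total variance $V\geq L^6$, and every random $Y\in\Sigma^n$ independent of $Z$,
\[
\Bigl|\E\prod_{i=1}^nu_i(Z_i\oplus Y_i)\Bigr|\leq2^{-2L}.
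\]
\end{lemma}

\begin{proof}
Shifting the argument of $u_i$ does not change its variance, so by conditioning we may assume that $Y=0$.
Let $m$ be the power of two in $[6000L,12000L)$, and let $k$ be the least even integer with $m^k\geq2^{4L}$.
Then $k\leq m$ and $k\log m=O(L)$.
Choose $h:[n]\to[m]$ so that the $n\log m$ bits describing it are $m^{-3k}$-biased.
Independently, let $w_1,\ldots,w_m$ be a stationary walk on an expander with $\lambda=1/2560$ whose vertices are the seeds of $Z^0$, padded to even length.
Let $Z_i$ be the $i$th coordinate of $Z^0(w_{h(i)})$.
This uses $O(L)$ bits.

We first show that $h$ spreads the variance.
Let $V_b=\sum_{h(i)=b}\Var(u_i)$.
If $h$ were uniformly random, Hoeffding's lemma would give $\E[e^{s(V_b-V/m)}]\leq e^{s^2V/8}$ for all real $s$, and taking $s^2=4k/V$ would give $\E[(V_b-V/m)^k]\leq(kV)^{k/2}$.
The function $\one[h(i)=b]-1/m$ is a combination of parities whose coefficients have absolute sum at most $1$.
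The corresponding sum for $(V_b-V/m)^k$ is therefore at most $V^k$, and for our $h$ the $k$th moment is at most $(kV)^{k/2}+m^{-3k}V^k$.
Since $V\geq L^6\geq4m^5$, Markov's inequality gives
\[
\Pr\Bigl[V_b<\frac V{2m}\Bigr]\leq\Bigl(\frac{4km^2}{V}\Bigr)^{k/2}+\frac{(2m)^k}{m^{3k}}\leq2m^{-k}.
\]
Thus, except with probability $2m\cdot2^{-4L}\leq2^{-3L}$, we have $V_b\geq1$ for every $b$.

Fix such an $h$.
Let $F_b(w)=\prod_{h(i)=b}u_i(Z^0(w)_i)$ and $D_b=\diag(F_b)$.
By Claim~\ref{claim:const}, $\|JD_bJ\|=|\E[F_b]|\leq1-1/640$, and so $\|AD_bA\|\leq\|JD_bJ\|+2\lambda\leq1-1/1280$.
It follows that
\[
\Bigl|\E\prod_{b=1}^mF_b(w_b)\Bigr|
=\bigl|\langle\one,(AD_1A)D_2\cdots(AD_{m-1}A)D_m\one\rangle\bigr|
\leq\Bigl(1-\frac1{1280}\Bigr)^{m/2}\leq2^{-3L}.
\]
Adding the two errors proves the lemma.
\end{proof}

\section{Characters of small variance}

In this section we assume Setting~\ref{setting} with $|G|\leq2^L$.
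For a character $\chi\in\widehat G$, let $V(\chi)$ be the total variance of $\chi\circ g_1,\ldots,\chi\circ g_n$.
With $y,y'$ independent and uniform in $\Sigma$,
\[
V(\chi)=\frac12\sum_{i=1}^n\E\bigl[|1-\chi(g_i(y)-g_i(y'))|^2\bigr].
\]
Since $|1-zz'|\leq|1-z|+|1-z'|$ on $\T$, Minkowski's inequality gives
\begin{equation}\label{eq:triangle}
\sqrt{V(\chi\chi')}\leq\sqrt{V(\chi)}+\sqrt{V(\chi')}.
\end{equation}

For a nonempty $\Gamma\subseteq\widehat G$, let $N_\Gamma$ be a random element of $G$, independent of all other random variables, distributed according to the Fej\'er kernel
\[
\Pr[N_\Gamma=a]=\frac1{|G||\Gamma|}\Bigl|\sum_{\chi\in\Gamma}\chi(a)\Bigr|^2.
\]
By orthogonality this is a probability distribution, and $\E[\chi(N_\Gamma)]=|\Gamma\cap\chi\Gamma|/|\Gamma|$.
Smoothing by convolution is also used in~\cite{GMRZ13}, and bounded independence plus noise is the subject of~\cite{HLV18}.
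Our noise is adapted to the $g_i$ and appears only in the analysis.

We first show that for a suitable $\Gamma$ the noise can be removed.
For this we use a polynomial with small coefficients and a zero of high order at $1$, of a kind that appears in~\cite{BEK99}.

\begin{claim}\label{claim:poly}
There is a real polynomial $P$ with $P(0)=1$, whose coefficients have absolute sum at most $3\sqrt L$, such that $|P(z)|\leq2^{-2L}$ for $1-1/(8L)\leq z\leq1$.
\end{claim}

\begin{proof}
Let $t=2L$ and
\[
P(z)=\binom{2t}{t}^{-1}\sum_{j=-t}^t(-1)^j\binom{2t}{t+j}z^{j^2}.
\]
The absolute sum of the coefficients is $4^t/\binom{2t}t\leq2\sqrt t\leq3\sqrt L$.
Let $\gamma$ be a centered Gaussian of variance $2\ln(1/z)$, so that $z^{j^2}=\E[e^{\ii j\gamma}]$.
By the binomial theorem, $\binom{2t}tP(z)=\E[(2\sin(\gamma/2))^{2t}]$.
Hence
\[
0\leq P(z)\leq\binom{2t}t^{-1}\E[\gamma^{2t}]=t!\,(\ln(1/z))^t\leq\Bigl(\frac t{4L}\Bigr)^t=2^{-2L}.\qedhere
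\]
\end{proof}

\begin{lemma}\label{lem:noise}
There is a nonempty $\Gamma\subseteq\widehat G$, with $V(\chi)\leq64L^{10}$ for all $\chi\in\Gamma$, such that the following holds.
If $R$ and $R'$ are random elements of $G$ with $|\E[\chi(R)]|,|\E[\chi(R')]|\leq2^{-2L}$ whenever $V(\chi)\geq L^6$, then
\[
\tv(R,R')\leq6\sqrt L\cdot\tv(R+N_\Gamma,R'+N_\Gamma)+2^{-L}.
\]
\end{lemma}

\begin{proof}
We choose $\Gamma$ by the pigeonhole argument familiar from the theory of Bohr sets.
Let $\Gamma_j=\{\chi:\sqrt{V(\chi)}\leq jL^3\}$ and $\delta=1/(8L)$.
We have $|\Gamma_0|\geq1$ and $(1+\delta)^{8L^2}\geq2^L\geq|\widehat G|$, so $|\Gamma_{j+1}|\leq(1+\delta)|\Gamma_j|$ for some $0\leq j<8L^2$.
Take $\Gamma=\Gamma_j$, and let $z_\chi=\E[\chi(N_\Gamma)]\in[0,1]$.
If $V(\chi)\leq L^6$, then $\Gamma\cup\chi\Gamma\subseteq\Gamma_{j+1}$ by Eq.~\eqref{eq:triangle}, and therefore $z_\chi\geq1-\delta$.

Let $K$ be the operator given by $Kf(a)=\E[f(a+N_\Gamma)]$.
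It does not increase the supremum norm, and $K\chi=z_\chi\chi$.
With $P$ as in Claim~\ref{claim:poly}, write $1-P(z)=zq(z)$.
Every $f:G\to[0,1]$ then decomposes as
\[
f=Kf'+P(K)f,\qquad\text{where } f'=q(K)f \text{ satisfies } \|f'\|_\infty\leq3\sqrt L.
\]
The expectations of $Kf'$ at $R$ and at $R'$ differ by at most $6\sqrt L\cdot\tv(R+N_\Gamma,R'+N_\Gamma)$.
For the other term, expand $f=\sum_\chi\widehat f(\chi)\chi$, and note that $\sum_\chi|\widehat f(\chi)|\leq2^{L/2}$ by Cauchy-Schwarz and Parseval.
For every $\chi$, either $|P(z_\chi)|\leq2^{-2L}$ or $|\E[\chi(R)]|\leq2^{-2L}$.
Hence
\[
\bigl|\E[(P(K)f)(R)]\bigr|\leq\sum_\chi|\widehat f(\chi)|\,|P(z_\chi)|\,|\E[\chi(R)]|\leq2^{L/2}\cdot3\sqrt L\cdot2^{-2L}\leq2^{-L-1}.
\]
The same bound holds for $R'$.
Taking the maximum over $f$ proves the lemma.
\end{proof}

Next we show that, in the presence of the noise, bounded independence suffices on a sparse random set of coordinates.
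This rests on the following approximation of a single character, whose proof is in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $m\geq L^{30}$ and $t\geq1$ be integers, and let $u_1,\ldots,u_n:\Sigma\to\T$ have total variance at most $64L^{10}$.
There are functions $p_B$ on $\Sigma^n$ of degree at most $2t$, one for each $B\subseteq[n]$, with the following property.
If $h:[n]\to[m]$ and $Y\in\Sigma^n$ are each $4t$-wise independent and are independent of one another, and $B=h^{-1}(b)$ for a fixed $b\in[m]$, then
\[
\E\Bigl[\Bigl|\prod_{i\in B}u_i(Y_i)-p_B(Y)\Bigr|^2\Bigr]^{1/2}\leq8m^{-t/30}.
\]
\end{lemma}

Hashing into buckets and using bounded independence in each bucket is the scheme of~\cite{MZ13,GMRZ13}.
The next lemma says that, after adding $Z$, this scheme preserves the distribution of every abelian sum.

\begin{lemma}\label{lem:bucket}
Let $\ell,\log n\leq L$, $m\geq L^{30}$ and $t\geq1$.
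Let $Z$ be as in Lemma~\ref{lem:decay}, let each of $h:[n]\to[m]$ and $Y^1,\ldots,Y^m\in\Sigma^n$ be $4t$-wise independent, and suppose that $Z,h,Y^1,\ldots,Y^m$ are mutually independent.
Then the string $X$ defined by $X_i=Z_i\oplus Y_i^{h(i)}$ has error $m^{2-t/30}+2^{-L}$.
\end{lemma}

\begin{proof}
Fix a sum $S$, let $\Gamma$ be given by Lemma~\ref{lem:noise}, and let $N=N_\Gamma$.
By Lemma~\ref{lem:decay} and Eq.~\eqref{eq:truedecay}, the variables $S(X)$ and $S(U)$ satisfy the hypothesis of Lemma~\ref{lem:noise}.
As $480\sqrt L\leq m$, it is enough to prove
\begin{equation}\label{eq:noisy}
\tv(S(X)+N,S(U)+N)\leq80m^{1-t/30}.
\end{equation}
For fixed $Z$, the strings $Z\oplus Y^b$ satisfy the same assumptions as the $Y^b$, so in proving Eq.~\eqref{eq:noisy} we may take $Z=0$.

Let $S_b(x)=\sum_{h(i)=b}g_i(x_i)$.
For fixed $h$, we have $S(X)=\sum_bS_b(Y^b)$ and $S(U)=\sum_bS_b(U)$, and in both sums the terms are independent.
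We exchange the terms one at a time.
Adding an independent variable does not increase total variation distance, so the left-hand side of Eq.~\eqref{eq:noisy} is at most $\sum_b\E_h[d_b(h)]$, where
\[
d_b(h)=\tv(S_b(Y^b)+N,S_b(U)+N)
\]
is computed with $h$ fixed.

Fix $b$, and let $B=h^{-1}(b)$.
For $\chi\in\Gamma$, let $p_{B,\chi}$ be given by Lemma~\ref{lem:approx} with $u_i=\chi\circ g_i$.
For $x\in\Sigma^n$, define two functions on $G$ by
\[
\psi_x=\frac1{\sqrt{|\Gamma|}}\sum_{\chi\in\Gamma}\chi(S_b(x))\,\overline\chi,
\qquad
\varphi_x=\frac1{\sqrt{|\Gamma|}}\sum_{\chi\in\Gamma}p_{B,\chi}(x)\,\overline\chi.
\]
We take norms and densities with respect to the uniform probability measure on $G$.
Then $\|\psi_x\|_2=1$, and $|\psi_x|^2$ is the density of $S_b(x)+N$.
Let $\Delta_x=\|\psi_x-\varphi_x\|_2$.
By Cauchy-Schwarz,
\[
\bigl\||\psi_x|^2-|\varphi_x|^2\bigr\|_1\leq2\Delta_x+\Delta_x^2.
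\]
By Parseval, $\Delta_x^2$ is the \emph{average} over $\chi\in\Gamma$ of $|\chi(S_b(x))-p_{B,\chi}(x)|^2$.
Lemma~\ref{lem:approx} therefore gives $\E[\Delta_x^2]\leq\beta^2$ with $\beta=8m^{-t/30}$, both for $x=Y^b$ and for $x=U$, where the expectation includes $h$.

Finally, for fixed $h$ and $a\in G$, the function $x\mapsto|\varphi_x(a)|^2$ has degree at most $4t$, so it has the same mean under $Y^b$ and under $U$.
By the triangle inequality,
\[
\E_h[d_b(h)]=\frac12\E_h\bigl\|\E_{Y^b}|\psi_{Y^b}|^2-\E_U|\psi_U|^2\bigr\|_1\leq2\beta+\beta^2\leq80m^{-t/30}.
\]
Summing over $b$ proves Eq.~\eqref{eq:noisy}.
\end{proof}

\section{A pseudorandom generator for abelian sums}\label{sec:prg}

We now assemble the generator of Theorem~\ref{thm:main}.
A \emph{reduction} from $(n,\ell)$ to $(n',\ell')$ with cost $c$ and error $\eta$ is an explicit map
\[
\Phi:\{0,1\}^c\times(\{0,1\}^{\ell'})^{n'}\to(\{0,1\}^\ell)^n
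\]
with two properties.
First, $\Phi(w,y)$ has error $\eta$ when $w$ and $y$ are independent and uniform.
Second, for each fixed $w$, every coordinate of $\Phi(w,y)$ depends on only one coordinate of $y$.
The second property ensures that $y\mapsto S(\Phi(w,y))$ is again a sum as in Setting~\ref{setting}, in the same group.
Consequently, if $y$ is drawn independently of $w$ from a generator with error $\eta'$, then $\Phi(w,y)$ has error $\eta+\eta'$.

When $m$ is a power of two, Lemma~\ref{lem:bucket} gives a reduction from $(n,\ell)$ to $(m,O(t(\ell+\log n)))$ with cost $O(L+t\log(nm))$.
Here $w$ consists of the seeds of $Z$ and $h$, and $y_b$ is the seed of $Y^b$.
This reduction enlarges the alphabet.
We shrink it again with a sampler, in the spirit of Lu's generator for combinatorial rectangles~\cite{L02}.

\begin{claim}\label{claim:alphabet}
For $\log n\leq L$ and any $\ell$, there is a reduction from $(n,\ell)$ to $(n,O(\sqrt L+\log(n\ell)))$ with cost $2\ell+3L+1$ and error $2^{-2\sqrt L}+2^{-L}$.
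\end{claim}

\begin{proof}
Apply Theorem~\ref{thm:samp} with $k=3L+1$ and $\delta=2^{-2\sqrt L}/n$, and let $\Phi(w,y)_i=\Samp(w,y_i)$.
Fix $S$ and $f:G\to[0,1]$.
There are at most $2^{2L}$ functions $x\mapsto f(a+g_i(x))$ with $a\in G$ and $i\in[n]$.
So with probability at least $1-2^{-L}$, the string $w$ gives all of their means to within $\delta$.
Fix such a $w$, and replace $\Samp(w,y_i)$ by $U_i$ for one $i$ at a time.
Conditioning on the sum $a$ of the other terms shows that each replacement changes the mean of $f(S)$ by at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be the least integer that is at least $L_0$, $\ell$, $\log n$, $\log M$ and $\log^2(1/\eta)$.
It is enough to construct a generator with seed length $O(L)$ and error $2^{-\sqrt L}$.
We do so in four steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:bucket} with $m=n_1=2^{\lceil\sqrt L\rceil}$ and $t=120$.
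This reduces $(n,\ell)$ to $(n_1,\ell_1)$ with $\ell_1=O(L)$.
\item Apply Claim~\ref{claim:alphabet}.
This reduces $(n_1,\ell_1)$ to $(n_1,\ell_2)$ with $\ell_2=O(\sqrt L)$.
\item Apply Lemma~\ref{lem:bucket} with $t=\lceil\sqrt L\rceil+60$ and with $m=n_3$ the power of two in $[L^{30},2L^{30})$.
This reduces $(n_1,\ell_2)$ to $(n_3,\ell_3)$ with $\ell_3=O(t\sqrt L)=O(L)$.
\item Produce the remaining $n_3\ell_3$ bits by Theorem~\ref{thm:nz}, with $s=4L+\ell_3$ and $c=32$.
\end{enumerate}
Since $L\geq L_0$, we have $n_1\geq L^{30}$ and $\ell_2,\log n_1\leq L$, so the hypotheses hold in each step.
Each of the three reductions has cost $O(L)$ and error at most $2^{-2\sqrt L}+2^{-L}$.
In the last step, any event determined by the sum is decided by a branching program that stores the partial sum and the bits of the current coordinate.
This program has width at most $2^{L+\ell_3}$, so the step uses $O(L)$ bits and has error at most $2^{-2\sqrt L}$.
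The total error is at most $7\cdot2^{-2\sqrt L}\leq2^{-\sqrt L}$.
An output coordinate requires only one coordinate of each intermediate string, so it can be computed in time polynomial in $L$.
\end{proof}

\begin{remark}\label{rem:lower}
Let $2\leq M\leq2^n$ and $\eta<1/2$, and let $D$ be the support of any $X$ that satisfies the total variation bound in Theorem~\ref{thm:main}.
A sum in $\Z_2^{\lfloor\log M\rfloor}$ can record $\lfloor\log M\rfloor$ input bits, so $|D|\geq M/4$.
If $|D|<n$, then some nonzero linear form modulo $2$ vanishes on $D$, which is impossible.
Testing whether $x_1$ is a possible value of $X_1$ shows that $|D|\geq2^{\ell-1}$.
Hence the seed length is $\Omega(\ell+\log(nM))$.
\end{remark}

\section{The Littlewood-Offord problem for pseudorandom signs}

In this section $L\geq\max\{L_0,\ell,2\log n\}$, and $X$ is the generator with error $2^{-\sqrt L}$ given by the four steps of Section~\ref{sec:prg}.
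The remaining theorems follow from an estimate on its Fourier coefficients.

\begin{lemma}\label{lem:fourier}
Let $p=L^{-6}$.
For all $u_1,\ldots,u_n:\Sigma\to\T$,
\[
\Bigl|\E\prod_{i=1}^nu_i(X_i)-\E\prod_{i=1}^nu_i(U_i)\Bigr|\leq12\cdot2^{-\sqrt L}\prod_{i=1}^n(1-p\Var(u_i))+2^{-L}.
\]
\end{lemma}

\begin{proof}
By the first step of the construction, $X=Z\oplus Y$ with $Y$ independent of $Z$.
If the total variance $V$ is at least $L^6$, then both expectations have modulus at most $2^{-2L}$, by Lemma~\ref{lem:decay} and Eq.~\eqref{eq:truedecay}.

Otherwise, round every value of every $u_i$ to a nearest $2^L$th root of unity.
This changes each product by at most $\pi n2^{-L}\leq\pi2^{-L/2}$.
The rounded product is a function of a sum in $\Z_{2^L}$, so the left-hand side is at most $2\cdot2^{-\sqrt L}+2\pi2^{-L/2}\leq3\cdot2^{-\sqrt L}$.
Since $1-y\geq4^{-y}$ on $[0,1/2]$, we also have $\prod_i(1-p\Var(u_i))\geq4^{-pV}\geq1/4$.
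\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Give $G$ the discrete topology, and give the compact group $\widehat G$ its Haar probability measure.
By Fourier inversion and Lemma~\ref{lem:fourier}, the difference in question is at most $2^{-L}$ plus $12\cdot2^{-\sqrt L}$ times
\[
\int_{\widehat G}\prod_{i=1}^n\bigl(1-p+p|\E[\chi(g_i(U_i))]|^2\bigr)\,d\chi
=\E_I\int_{\widehat G}\prod_{i\in I}|\E[\chi(g_i(U_i))]|^2\,d\chi.
\]
By Parseval, the last integral is the sum of the squared point probabilities of $\sum_{i\in I}g_i(U_i)$, which is at most $\rho_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lo}]
Take $\ell=1$ and $L=\max\{L_0,\lceil4\log n\rceil\}$, and identify $\Sigma$ with $\{-1,1\}$.
Let $D$ list the value of $X$ for every seed, and let $S(x)=\sum_ix_iv_i$.
Note that $2^{-L}\leq2^{-\sqrt L}n^{-2}$.

For $\sigma>0$, let $k_\sigma(y)=\exp(-\sigma^2\|y-x_0\|_{\ell_2}^2/2)$.
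Then $k_\sigma(y)=\E[e^{\ii\langle\xi,y-x_0\rangle}]$, where $\xi$ is $\sigma$ times a standard Gaussian vector in $\R^d$.
The functions $x\mapsto e^{\ii x\langle\xi,v_i\rangle}$ have total variance $V(\xi)=\sum_i\sin^2\langle\xi,v_i\rangle$.
Each $\langle\xi,v_i\rangle$ is Gaussian with standard deviation at least $\sigma$, so modulo $\pi$ it has density at most $C/\min\{1,\sigma\}$.
By the inequality of arithmetic and geometric means, for every $a>0$,
\[
\E\bigl[e^{-aV(\xi)}\bigr]\leq\frac1n\sum_{i=1}^n\E\bigl[e^{-an\sin^2\langle\xi,v_i\rangle}\bigr]\leq\frac C{\min\{1,\sigma\}\sqrt{an}}.
\]
Using this with $a=1/2$ in Eq.~\eqref{eq:truedecay}, and with $a=L^{-6}$ in Lemma~\ref{lem:fourier}, we obtain
\begin{equation}\label{eq:kernel}
\E[k_\sigma(S(U))]\leq\frac C{\min\{1,\sigma\}\sqrt n},\qquad
\bigl|\E[k_\sigma(S(X))]-\E[k_\sigma(S(U))]\bigr|\leq\frac{CL^32^{-\sqrt L}}{\min\{1,\sigma\}\sqrt n}.
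\end{equation}
The indicator of the ball of radius $r$ about $x_0$ is at most $\sqrt e\,k_{1/r}$, so this proves the case $r\geq1$.

Now fix $r<1$ and $\beta>0$.
Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,e^{-1/2}]$, and equal to $1$ on $[e^{-r^2/2},1]$.
By the Weierstrass theorem applied to $\psi(z)/z$, there is a polynomial $q$ with $\psi(z)\leq zq(z)\leq\psi(z)+\beta z$ on $[0,1]$.
Substituting $z=k_1(y)$ gives
\[
\one[\|y-x_0\|_{\ell_2}\leq r]\leq k_1(y)q(k_1(y))\leq\one[\|y-x_0\|_{\ell_2}<1]+\beta k_1(y).
\]
The middle function is a finite linear combination of the $k_{\sqrt j}$ with $j\geq1$, and its coefficients depend only on $r$ and $\beta$.
By Eq.~\eqref{eq:kernel} and Kleitman's theorem,
\[
\Pr[\|S(X)-x_0\|_{\ell_2}\leq r]\leq\binom n{\lfloor n/2\rfloor}2^{-n}+\frac{C\beta+C_{r,\beta}L^32^{-\sqrt L}}{\sqrt n}.
\]
As $L^32^{-\sqrt L}\to0$ and $\beta$ is arbitrary, this proves the case $r<1$.

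Finally, let the $v_i$ be distinct positive reals.
By~\cite{SS65}, $\rho_I\leq C(|I|+1)^{-3/2}$.
By the Chernoff bound, $|I|\geq pn/2$ except with probability $e^{-pn/8}$, where $p=L^{-6}$.
Hence $\E[\rho_I]\leq CL^9n^{-3/2}$, and by Theorem~\ref{thm:point} the point probabilities of $S(X)$ and $S(U)$ differ by $o(n^{-3/2})$.
Those of $S(U)$ are at most $\rho_n^*$ by Stanley's theorem~\cite{S80}, and $\rho_n^*=\Omega(n^{-3/2})$ by Chebyshev's inequality.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

We separate the small angles from the large ones and truncate a Taylor expansion for each.
Related expansions are used in~\cite{GKM18} to show that bounded independence fools products of small variance.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
By averaging, for each $i$ there is an $\omega_i\in\T$ with $\E[|u_i-\omega_i|^2]\leq2\Var(u_i)$.
Write $u_i=\omega_ie^{\ii\theta_i}$ with $\theta_i:\Sigma\to[-\pi,\pi]$.
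Since $|\theta|\leq\frac\pi2|e^{\ii\theta}-1|$ on this interval, $\E[\theta_i^2]\leq5\Var(u_i)$.
Let $\delta=m^{-1/5}$.
As $m\geq L^{30}$,
\begin{equation}\label{eq:angles}
\frac1m\sum_{i=1}^n\E[\theta_i^2]\leq\frac{320L^{10}}m\leq\delta^3.
\end{equation}
Put $\alpha_i=\theta_i\one[|\theta_i|\leq\delta]$ and $\zeta_i=(e^{\ii\theta_i}-1)\one[|\theta_i|>\delta]$.
For $B\subseteq[n]$ and $x\in\Sigma^n$, let
\[
W=\sum_{i\in B}(\alpha_i(x_i)-\E[\alpha_i]),\qquad H=|\{i\in B:|\theta_i(x_i)|>\delta\}|,\qquad\Pi(s)=\prod_{i\in B}(1+s\zeta_i(x_i)).
\]
Then $\prod_{i\in B}u_i(x_i)=\omega_Be^{\ii W}\Pi(1)$, where $\omega_B\in\T$ does not depend on $x$.
Define
\[
p_B(x)=\omega_B\Bigl(\sum_{j<t}\frac{(\ii W)^j}{j!}\Bigr)\Bigl(\sum_{j<t}\frac{\Pi^{(j)}(0)}{j!}\Bigr).
\]
Each of the two sums has degree less than $t$ in $x$, so $p_B$ has degree at most $2t$.

The first sum differs from $e^{\ii W}$ by at most $R_1=|W|^t/t!$.
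For $0\leq s\leq1$, each factor of $\Pi(s)$ is a convex combination of points of $\T$, and so has modulus at most $1$.
Hence $|\Pi^{(t)}(s)|\leq t!\,2^t\binom Ht$, and the second sum differs from $\Pi(1)$ by at most $R_2=2^t\binom Ht$.
As $e^{\ii W}$ and $\Pi(1)$ have modulus $1$,
\begin{equation}\label{eq:remainder}
\Bigl|\prod_{i\in B}u_i(x_i)-p_B(x)\Bigr|\leq R_1+R_2+R_1R_2.
\end{equation}

Now let $B=h^{-1}(b)$ and $x=Y$.
Both $R_1^4$ and $R_2^4$ are sums of terms that each depend on at most $4t$ of the pairs $(h(i),Y_i)$.
We may therefore compute their means as if these pairs were fully independent.

In that case $W$ is a sum of independent centered variables bounded by $2\delta$, and by Eq.~\eqref{eq:angles} its variance is at most $\delta^2$.
From $e^y\leq1+y+y^2$ for $|y|\leq1$ we get $\E[\cosh(W/(2\delta))]\leq e^{1/4}\leq2$.
Using $(4t)!\leq4^{4t}(t!)^4$, we obtain
\[
\E[R_1^4]\leq\frac{2\,(4t)!\,(2\delta)^{4t}}{(t!)^4}\leq2(8\delta)^{4t}.
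\]
Next, $H$ is a sum of independent indicators, and $\E[H]\leq\delta$ by Eq.~\eqref{eq:angles} and Markov's inequality.
Thus $\E\binom Hj\leq\delta^j$ for all $j$.
The number $\binom Ht^4$ counts quadruples of $t$-element subsets of an $H$-element set.
Grouping the quadruples by their union gives
\[
\E[R_2^4]\leq16^t\sum_{j=t}^{4t}16^j\,\E\binom Hj\leq2(256\delta)^t.
\]

Since $8\delta\leq4\delta^{1/4}\leq m^{-1/30}$, both $R_1$ and $R_2$ have $L_4$-norm at most $2m^{-t/30}$.
By H\"older's inequality, the right-hand side of Eq.~\eqref{eq:remainder} has $L_2$-norm at most $4m^{-t/30}+4m^{-t/15}\leq8m^{-t/30}$.
\end{proof}

\end{document}
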